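\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\tr}[3]{\{#1\}\;#2\;\{#3\}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Ops}{\mathcal{A}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\Ax}{\mathsf{Ax}}
\newcommand{\kw}[1]{\texttt{#1}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{\textit{#1.}}}

\title{Absolute Completeness for Qafny with Specified Procedures\\ and Single-Pass Parameterized Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

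\begin{document}
\maketitle

\begin{abstract}
The proof system of the quantum verifier Qafny is known to be sound and relatively complete. That result covers programs whose code and array lengths are fully given, and it assumes an oracle for entailment. We remove the oracle and extend the result to programs that call unknown unitary procedures on registers of unknown width and have arrays and loops of symbolic size. The procedures are described by hypotheses about named states of a single such register, and all constants are algebraic. Without symbolic sizes, postconditions may be any first-order statements over the reals about amplitudes and inner products. With symbolic sizes, we require equational postconditions, gates and states given by weighted automata, and unnested loops that scan their arrays, of which at most one per size variable acts on the unknown registers. For these triples we give a sound and complete proof system and show that validity is decidable. The main step is a computable bound on the sizes in a smallest counterexample, independent of the width and of the implementations. We also show that no effective system is sound and complete if hypotheses may quantify over states or name a joint state of two unknown registers, or if parameterized postconditions may contain disequations.
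\end{abstract}

\section{Introduction}

Quantum programs are hard to test, which makes proof an important way of establishing their correctness. The verifier Qafny of Li et al.~\cite{qafny} describes quantum states by separation-logic assertions and passes the resulting obligations to Dafny. Its main theorem says that its proof system is sound and relatively complete. Later work enlarged the implementation~\cite{qafnyc} and proved that Qafny proofs translate faithfully into classical Hoare logic with arrays~\cite{connecting}.

The theorem has three limitations. It assumes that every true entailment between assertions is supplied. It concerns programs whose code is fully known, although a client is normally verified from the specifications of the procedures it calls. Finally, its array lengths and loop bounds are numerals, although an algorithm should be correct at every size. Other quantum program logics are also relatively complete~\cite{ying,fengying,su}, and automata methods decide correctness at all sizes for certain families of circuits with concretely given gates~\cite{abdulla,chuklanov}. We know of no earlier result that addresses the three limitations together.

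We extend Qafny with \emph{opaque} arrays of unspecified width, procedures known only through hypotheses, and symbolic sizes. A triple is valid if it holds for all sizes, all widths and all implementations that satisfy the hypotheses. Completeness then faces two difficulties. First, specifications have consequences that follow only from unitarity. Second, the usual dimension argument for loops gives a bound that grows with the width, and the width is universally quantified.

Our contributions are as follows. All constants are assumed algebraic, and hypotheses concern named states of a single opaque array (Section~\ref{sec:models}).
\begin{itemize}
\item We give a proof system with no entailment oracle, prove it sound and complete, and show that validity is decidable (Theorem~\ref{thm:main}). It covers triples without symbolic sizes and with first-order postconditions, which include the fixed-size triples of~\cite{qafny}. It also covers equational triples for \emph{single-pass} programs with symbolic sizes (Definitions~\ref{def:pass} and~\ref{def:adm}).
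\item We prove a cutoff for weighted automata whose weights are unknown unitaries \emph{subject to hypotheses} (Theorem~\ref{thm:witness}). The bound does not depend on the dimension in which the unitaries act. This is the main new argument.
\item We show that each of three relaxations of the assertion language rules out every effective sound and complete system (Theorem~\ref{thm:limits}).
\item We show that the class contains GHZ, controlled GHZ, amplitude amplification, and the controlled-multiplication loop of order finding on an eigenvector, each at all sizes (Section~\ref{sec:cases}).
\end{itemize}
The proofs are not mechanized, and we make no claim of practical efficiency.

\section{Background}\label{sec:background}

\head{Qafny}
A Qafny state assigns vectors to \emph{loci}, which are disjoint groups of qubits, and denotes the tensor product of these vectors. Programs apply gates and arithmetic operations, run statements under quantum guards, iterate over ranges and measure arrays. A measured array is consumed. We merge all loci into one, so that a state is a single vector.

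\head{Completeness}
A logic is \emph{relatively complete}~\cite{cook} if every valid triple is derivable when all true entailments may be used.\footnote{As printed, the completeness theorem in~\cite[Section 4.5]{qafny} asks only that the two assertions hold at the ends of one run. Read literally, it would derive $\tr{0=0}{\kw{skip}}{x\mapsto\ket0}$. We use the standard reading.} We call it \emph{absolutely complete} if every valid triple has a finite derivation that an algorithm can check.

\head{Results We Use}
We rely on the following published facts.
\begin{itemize}
\item[(F1)] The first-order theory RCF of real closed fields is complete and decidable~\cite{tarski}.
\item[(F2)] Every free group has a total order invariant under multiplication on both sides. For any group with such an order, the formal series with complex coefficients and well-ordered support form a skew field (Malcev and Neumann; see~\cite[\S\S6, 14]{lam}).
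\item[(F3)] Finitely generated linear groups are residually finite~\cite{malcev}.
\item[(F4)] It is undecidable whether a finitely presented group has a nontrivial finite quotient~\cite{bw}. Post's correspondence problem is undecidable~\cite{post}.
\end{itemize}

\section{Design Principles: Unitarity, Width, and Cutoffs}

\head{Consequences of Unitarity}
Suppose that a procedure $f$ is specified to send $\ket0\psi$ to $\ket0\psi+\ket1\chi$. Comparing norms gives $\chi=0$, so $f$ fixes $\ket0\psi$. Rules that are sound for all invertible linear maps cannot derive this, since such a map can meet the specification with $\chi=\psi\ne0$. Our consequence rule therefore has axioms about inner products.

\head{Loops at Unknown Width}
Consider a repeated Hadamard test on an opaque array $h$, with $x$ initially zero:
\[
\kw{for}\ j\in[0,n)\ \{\,x[j]\leftarrow\kw{H};\ \kw{if}\,(x[j])\ f(h);\ x[j]\leftarrow\kw{H}\,\}.
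\]
Assume only that $f\psi=\psi$. If $h$ starts in $\psi+\chi$, the final state is
\[
\ket{0^n}\psi+\sum_{c\in\{0,1\}^n}\ket c\prod_{j<n}\frac{1+(-1)^{c_j}f}{2}\,\chi .
\]
The vectors $f^j\chi$ can span a space of any dimension. So a dimension count over $\CC$ does not tell us how many values of $n$ must be checked to verify such a claim.

\head{Cutoffs under Hypotheses}
For unconstrained noncommuting weights, Harju and Karhum\"aki~\cite{hk} count dimensions over a skew field. This does not apply directly here. In a skew field containing the free group algebra, $f-1$ is invertible, so the hypothesis $f\psi=\psi$ would force $\psi=0$. We instead represent $f$ by a \emph{matrix} over a skew field. One corner of the matrix is numerical and records the action of $f$ on the states named in the hypotheses. The other corner is generic and accounts for everything else. The size of the matrix depends on the hypotheses and not on the width.

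\section{Formalism}

\subsection{Models and Hypotheses}\label{sec:models}

The size variables $n_1,\dots,n_p$ range over positive integers. An \emph{ordinary} qubit array is \emph{fixed} if its length is a numeral and \emph{long} if its length is a size variable. There are also $s\ge0$ opaque arrays. A procedure $f$ takes a fixed number of ordinary qubits, whose state space we call $K_f$, and one opaque array.

A \emph{model} $\MM$ consists of a nonzero finite-dimensional Hilbert space $\HH$, a unitary on $K_f\otimes\HH$ for each procedure $f$, a vector of $\HH$ for each \emph{ket variable} $\psi$, and a value for each real variable. Every opaque array has state space $\HH$. Requiring $\dim\HH$ to be a power of two would not change validity, because we can enlarge $\HH$ and extend the procedures by the identity.

We also allow arrays $\theta[0,n_i)$ of real parameters and arrays $f[0,n_i)$ of procedures. Once the sizes are chosen, their entries count as separate real variables and procedures. A \emph{scalar} is a polynomial in real variables with complex algebraic coefficients. A complex variable abbreviates two real ones.

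For basis indices $a,b$ of $K_f$, the \emph{block} $f^\pm_{ab}$ denotes the operator $(\bra a\otimes1)f^{\pm1}(\ket b\otimes1)$ on $\HH$. \emph{Vector terms} are
\[
v::=\psi\mid f^+_{ab}v\mid f^-_{ab}v .
\]
A \emph{base formula} is a first-order formula of ordered fields that may use real algebraic constants and the symbols $\operatorname{Re}\ip v{v'}$ and $\operatorname{Im}\ip v{v'}$. Its quantifiers range over reals only.

An \emph{explicit ket} of rank $\rho$ is a scalar combination of tensors $v_1\otimes\dots\otimes v_\rho$. An \emph{explicit state} is a finite sum $\sum_c\ket c\,q_c$ of basis states tensored with explicit kets of one rank. Inner products of such expressions expand into polynomials in the base symbols. Hence an equation $q=q'$, read as $\ip{q-q'}{q-q'}=0$, is a base formula. So is a specification $\tr qf{q'}$ between explicit states of rank one, read as $fq=q'$, and so is an approximate specification such as $\|fq-q'\|^2\le z$.

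A \emph{hypothesis} has the form
\[
\Gamma=\Gamma_0\wedge\textstyle\bigwedge_i\forall j<n_i.\ \Delta_i(j).
\]
Here $\Gamma_0$ is any base formula that mentions no array entry. Each $\Delta_i(j)$ is a conjunction of polynomial equations and inequalities and of specifications $\tr q{f[j]}{q'}$ in which $q$ and $q'$ contain no blocks. Its scalars may use the real variables and the entries $\theta[j]$ of real arrays of length $n_i$.

\subsection{States and Gates of Symbolic Size}

A \emph{string variable} ranges over bit strings whose length is a numeral or a size variable. We encode values of the sizes and of finitely many string variables as a \emph{tape}
\[
\#_0\ a^1_0\cdots a^1_{n_1-1}\ \#_1\ \cdots\ \#_{p-1}\ a^p_0\cdots a^p_{n_p-1}\ \#_p .
\]
The letter $\#_0$ carries the strings of numeral length. The \emph{column} $a^i_j$ carries the tag $i$ and the $j$-th entry of every string and parameter array of length $n_i$.

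Let $\Ops_\rho$ be the set of expressions for operators on $\HH^{\otimes\rho}$ built by sums and products from scalars, blocks acting on one tensor factor, and permutations of the factors. An \emph{operator automaton} of rank $\rho$ with $k$ states has a scalar row $\alpha$, a scalar column $\beta$, and a $k\times k$ matrix $M_a$ over $\Ops_\rho$ for each letter $a$. Its value is
\[
F(a_1\cdots a_l)=\alpha M_{a_l}\cdots M_{a_1}\beta .
\]
It is given by finitely many matrices, one for each kind of letter and each choice of the bits on it. The matrix for a column may mention the entries $\theta[j]$ and $f[j]$ of that column. A \emph{ket automaton} is defined in the same way, except that the entries of $\beta$ are block-free explicit kets of rank $\rho$. A \emph{scalar automaton} is one of rank zero.

A ket automaton $q$ of rank $s$ describes the state $\sum_c\ket c\,q(c)$, where $c$ lists one string for each ordinary array. It may read further, free, strings. For example, Qafny's \kw{Nor} values and its \kw{Had} values with arbitrary phases need one automaton state, and the GHZ state needs two.

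\subsection{Syntax and Semantics}

Statements are given by
\[
\begin{array}{rcl}
e&::=&\kw{skip}\mid\kappa\leftarrow G\mid f^{\pm1}(\kappa,h)\mid\kw{swap}(h,h')\mid e;e\mid\kw{if}\,(b)\ e\\
&\mid&\kw{for}\ j\in[a,a')\ \kw{\&\&}\ b\ \{e\}\mid\kw{let}\ u=\kw{measure}(y)\ \kw{in}\ e .
\end{array}
\]
Here $h,h'$ are opaque, while the locus $\kappa$, the guard $b$ and the array $y$ involve only ordinary qubits. At fixed sizes a gate $G$ is a matrix of scalars, which covers Qafny's gates and arithmetic operations. A Qafny guard with a side effect is a gate followed by a test. We keep Qafny's typing conditions: a body does not touch the qubits of its guard, measurement does not occur under a quantum guard, and a measured array is not used again. Programs consult an outcome $u$ only through guards.

A statement denotes an operator $\sem e$. The first four forms are \emph{primitive} and have their evident meaning. If $\Pi_b$ projects onto the basis states satisfying $b$, then
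\[
\sem{e_1;e_2}=\sem{e_2}\sem{e_1},\qquad
\sem{\kw{if}\,(b)\ e}=\sem e\Pi_b+(1-\Pi_b).
\]
A loop runs $\kw{if}\,(b)\ e$ for $j=a,\dots,a'-1$. We keep a measured array as a read-only record of the outcome:
\[
\sem{\kw{let}\ u=\kw{measure}(y)\ \kw{in}\ e}=\sem{e[y/u]}=\sum_c\ket c\bra c_y\otimes\sem{e[c/u]} .
\]
For a unit input, the component of the final vector at a given record is the unnormalized result of that run, and its squared norm is the probability of the run.

\begin{definition}[Single-pass program]\label{def:pass}
A program is \emph{single-pass} if the following hold after its loops with numeral bounds are unrolled.
\begin{enumerate}
\item Outside the remaining loops, the matrix elements of each gate are given by a scalar automaton, each guard is recognized by a finite automaton on the bits of the tape, and the ordinary arguments of each call lie in fixed arrays.
\item Each remaining loop has a range $[r,n_i)$ with $r$ a numeral, and its body has no loop or measurement. Its guard and body touch only opaque arrays, fixed arrays, and the qubits $x[j-r],\dots,x[j]$ of arrays of length $n_i$. The counter occurs only in these indices and in entries $\theta[j],f[j]$ of parameter arrays of length $n_i$. No size variable occurs in the guard or body.
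\item For each $n_i$, at most one loop over $n_i$ contains a call or a swap. Such a loop is \emph{active}.
\end{enumerate}
\end{definition}

We number the size variables so that the active loops occur in increasing order of index. The number of inactive loops is unrestricted. The first condition allows Hadamard layers, addition, comparison and diffusion on long arrays.

\subsection{Assertions and Triples}

Postconditions use the terms
\[
t::=\st(c)\mid q(c)\mid t+t\mid t\otimes t\mid O\,t\mid\textstyle\sum_c t\mid\overline t .
\]
The term $\st(c)\in\HH^{\otimes s}$ is the component of the final state at the basis strings $c$, and $q$ is any ket automaton. Summands must have the same rank $\rho$, the operator $O$ lies in $\Ops_\rho$, and conjugation is allowed only in rank zero. A postcondition is \emph{equational} if it is built from atoms $t=0$ by $\wedge$, $\vee$ and universal quantification over strings.

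We write simply $q$ for the postcondition $\forall c.\ \st(c)=q(c)$. Equational postconditions can also express linear dependence of the state and $q$, and separation of an ordinary array from the rest of the state:
\[
\st(c)\otimes q(c')=q(c)\otimes\st(c'),\qquad
\st(c,d)\otimes\st(c',d')=\st(c',d)\otimes\st(c,d'),
\]
with all strings universally quantified. When $s=0$, they can state exact probabilities by using $\overline\st\otimes\st$.

\begin{definition}[Admissible triple]\label{def:adm}
A triple consists of a hypothesis $\Gamma$ and an expression $\tr qeQ$. Here $q$ is a ket automaton of rank $s$ whose matrices have scalar entries except possibly at $\#_0$. The triple is \emph{admissible} in either of two cases.
\begin{itemize}
\item It is \emph{ground}: it has no size variable or free string variable, and $Q$ is a first-order formula, with quantifiers over reals and strings, whose atoms compare real polynomials in real variables, $\operatorname{Re}\ip t{t'}$ and $\operatorname{Im}\ip t{t'}$.
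\item It is \emph{parameterized}: $e$ is single-pass and $Q$ is equational.
\end{itemize}
It is \emph{valid} if $Q$ holds with $\st=\sem eq$ for all sizes, all values of the free strings and all models of $\Gamma$.
\end{definition}

An \emph{instance} of a parameterized triple fixes its sizes and free strings, and is a ground triple. In a ground triple every automaton expands into an explicit expression. A ground triple still speaks about all widths and all implementations.

\subsection{The Proof System}

Let $\Ax$ consist of RCF, definitions of the algebraic constants, and the following schemes over vector terms.
\begin{itemize}
\item[(G1)] Every finite matrix $(\ip{v_i}{v_l})_{i,l}$ is Hermitian and positive semidefinite.
\item[(G2)] $\ip{f^+_{ab}v}{v'}=\ip v{f^-_{ba}v'}$.
\item[(G3)] $\sum_a\ip{f^\pm_{ab}v}{f^\pm_{ab'}v'}=\delta_{bb'}\ip v{v'}$, with the same sign in both places.
\end{itemize}
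Figure~\ref{fig:rules} gives the rules. The first five are forms of Qafny's rules for a single locus, now including calls. The premise of \textsc{P-Con} is an ordinary first-order derivation.

\begin{figure}[t]
\[
\frac{o\text{ primitive}}{\tr qo{\sem oq}}\ \textsc{P-Op}
\qquad
\frac{\tr q{e_1}{q'}\quad\tr{q'}{e_2}{q''}}{\tr q{e_1;e_2}{q''}}\ \textsc{P-Seq}
\]
\[
\frac{\tr{\Pi_bq}e{q'}}{\tr q{\kw{if}\,(b)\ e}{q'+(1-\Pi_b)q}}\ \textsc{P-If}
\qquad
\frac{\tr q{e[y/u]}{q'}}{\tr q{\kw{let}\ u=\kw{measure}(y)\ \kw{in}\ e}{q'}}\ \textsc{P-Mea}
\]
\[
\frac{\tr{q_i}{(\kw{if}\,(b)\ e)[i/j]}{q_{i+1}}\quad(a\le i<a')}{\tr{q_a}{\kw{for}\ j\in[a,a')\ \kw{\&\&}\ b\ \{e\}}{q_{\max(a,a')}}}\ \textsc{P-Loop}
\]
\[
\frac{\tr qe{q'}\qquad\Ax\vdash\Gamma\to Q[q'/\st]}{\tr qeQ}\ \textsc{P-Con}
\]
\[
\frac{\text{every instance of }\Gamma\vdash\tr qeQ\text{ with }n_1+\dots+n_p<B}{\Gamma\vdash\tr qeQ}\ \textsc{P-Cut}
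\]
\caption{The proof rules. All but \textsc{P-Cut} concern ground triples under a common hypothesis $\Gamma$. Their states are explicit, and $\sem oq$ and $\Pi_bq$ are multiplied out.}
\label{fig:rules}
\end{figure}

Rule \textsc{P-Cut} applies to parameterized triples and has finitely many premises. To define its bound, let $W$ be the least set of vector terms that contains the ket variables of the triple and the terms of $\Gamma_0$, and that contains $v$ and every $f^\pm_{a'b}v$ whenever it contains $f^\pm_{ab}v$ (with the same sign). This set is finite. Section~\ref{sec:compile} computes from the triple one ket automaton for each clause of $Q$. If these have $k_l$ states and ranks $\rho_l$, then
\begin{equation}\label{eq:B}
B=\max_l\ k_l\,\rho_l!\,(|W|+1)^{\rho_l}.
\end{equation}

\subsection{Metatheory}

\begin{theorem}[Soundness and absolute completeness]\label{thm:main}
An admissible triple is valid if and only if it is derivable by the rules of Figure~\ref{fig:rules}. Validity of admissible triples is decidable.
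\end{theorem}

The setting of~\cite{qafny} is the ground case with no opaque arrays or procedures, where we assume that programs read measurement outcomes and not their probabilities. Indeed, take $q=\sum_cz_c\ket c$ with fresh variables $z_c$, and put the precondition into $\Gamma_0$. A points-to assertion is then a finite set of equations, and separating conjunction asserts the existence of tensor factors. Probabilities and normalized branches are first-order definable, and both ``every outcome'' and ``some outcome'' are finite quantifications. Transcendental constants can be replaced by variables. By quantifier elimination, only finitely many signs of polynomials in those constants then have to be supplied in $\Gamma_0$.

\begin{theorem}[Limits]\label{thm:limits}
The valid triples are not recursively enumerable under any one of the following extensions:
\begin{enumerate}
\item[(a)] hypotheses may quantify universally over ket variables;
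\item[(b)] a ket variable, usable in hypotheses, may range over $\HH\otimes\HH$;
\item[(c)] parameterized postconditions may use atoms $t\ne0$.
\end{enumerate}
Hence none of these extensions has a sound and absolutely complete proof system.
\end{theorem}

\section{Proofs of the Metatheory}

\subsection{Ground Triples}

The first lemma is an instance of the Gram-matrix method from noncommutative real algebraic geometry~\cite{hmp,pna}.

\begin{lemma}\label{lem:gram}
A base formula holds in all models if and only if it is derivable from $\Ax$, and this is decidable.
\end{lemma}
\begin{proof}
The axioms hold in every model. Let $W_L$ be the finite set of vector terms with at most $L$ blocks over the names in the formula $\varphi$, where $L\ge1$ is large enough to cover $\varphi$. Let $\Ax_L$ be the conjunction of (G1) for $W_L$ and the instances of (G2) and (G3) with $v,v'\in W_{L-1}$. We show that every assignment of numbers to the inner products on $W_L$ that satisfies $\Ax_L$ comes from a model.

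By (G1), there are vectors $[v]$, for $v\in W_L$, in a finite-dimensional space $\HH\neq0$ with the assigned inner products. For each $f$, consider the prescriptions
\[
\ket b[v]\longmapsto\sum_a\ket a[f^+_{ab}v],
\qquad
\sum_a\ket a[f^-_{ab}v]\longmapsto\ket b[v]
\qquad(v\in W_{L-1}).
\]
By (G3) they preserve inner products within each of the two families. For $(b,v)$ in the first family and $(b',v')$ in the second, the inner product is $\ip v{f^-_{bb'}v'}$ before and $\ip{f^+_{b'b}v}{v'}$ after, and these agree by (G2). So the prescriptions define an isometry between subspaces of $K_f\otimes\HH$. Extend it to a unitary and use this for $f$. By induction, each $v\in W_L$ has value $[v]$.

Thus $\varphi$ holds in all models exactly when $\Ax_L\to\varphi$ holds for all real values of its variables and inner-product symbols. Now apply (F1).
\end{proof}

\begin{lemma}\label{lem:ground}
The rules other than \textsc{P-Cut} are sound and derive every valid ground triple. Validity of ground triples is decidable.
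\end{lemma}
\begin{proof}
The first five rules restate the semantics, and \textsc{P-Con} is sound by Lemma~\ref{lem:gram}. Explicit states are closed under primitive statements, guard projections and sums. By induction on the unrolled program, the first five rules therefore compute an explicit $q'$ together with a derivation of $\tr qe{q'}$. The given triple is valid exactly when the base formula $\Gamma\to Q[q'/\st]$ holds in all models. Lemma~\ref{lem:gram} decides this and, if it holds, supplies the premise of \textsc{P-Con}.
\end{proof}

\subsection{Compilation to Automata}\label{sec:compile}

In this subsection, identities between values of automata are meant in every model.

\begin{lemma}\label{lem:closure}
Automata are effectively closed under sums, summation over a string variable, tensor products, and conjugation in rank zero. Moreover, let $F$ be an operator automaton and $F'$ an operator or ket automaton of the same rank. Suppose that, on every tape, the entries of $F$ at each position commute with those of $F'$ at all later positions. Then $w\mapsto F(w)F'(w)$ is computed by an automaton.
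\end{lemma}
\begin{proof}
For sums, use block-diagonal matrices. To sum over a string, add at each letter the matrices for all values of the bits of that string on the letter. For conjugation, conjugate all entries.

For the product, use pairs of states, with boundary vectors $\alpha\otimes\alpha'$ and $\beta\otimes\beta'$ and entries $(M_a)_{il}(M'_a)_{i'l'}$. A pair of paths has weight $(m_Lm'_L)\cdots(m_1m'_1)$. By the assumption this equals $(m_L\cdots m_1)(m'_L\cdots m'_1)$, and summing over the paths gives $F(w)F'(w)$. The same construction gives tensor products, since operators on disjoint tensor factors commute.
\end{proof}

Call an automaton \emph{confined to $[i,i']$} if its entries are scalars at all letters strictly before $\#_i$ or strictly after $\#_{i'}$. The product construction applies if $F'$ is confined to $[i,m]$ and $F$ to $[m,i']$, and its result is confined to $[i,i']$. Indeed, a nonscalar entry of $F$ occurs at or after $\#_m$, and all later entries of $F'$ are scalars.

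\begin{lemma}\label{lem:program}
For a single-pass program $e$, one can compute an operator automaton for $\bra{c'}\sem e\ket c$.
\end{lemma}
\begin{proof}
Unroll the numeral loops and remove measurements by the substitution in their semantics. We prove by induction that, if $i\le i'$ and all active loops of $e$ are over variables among $n_{i+1},\dots,n_{i'}$, then the automaton can be confined to $[i,i']$.

Gates, \kw{skip} and guard projections have automata with scalar entries. A call is $\sum_{a,b}\ket a\bra b_\kappa\otimes f^\pm_{ab}$. The matrix unit has an automaton with scalar entries, and we apply the block at $\#_i$. We treat a swap likewise. For $e_1;e_2$, choose $m\in[i,i']$ separating the active loops of $e_1$ from those of $e_2$, multiply the two automata, and sum over the intermediate strings. Conditionals follow from $\sem e\Pi_b+(1-\Pi_b)$.

It remains to treat a loop over $[r,n_l)$. One iteration is a matrix $U$ over $\Ops_s$, indexed by the bit patterns of the fixed arrays and of $r+1$ consecutive positions of the arrays of length $n_l$. It depends on $j$ only through $\theta[j]$ and $f[j]$. The automaton stores \emph{current} and \emph{target} bits for the fixed arrays and for a buffer of at most $r$ columns. Current bits are initialized from $c$, and target bits are read from $c'$.

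On a column of $n_l$, the automaton appends that column to the buffer. If the buffer now has $r+1$ columns, it moves to each new pattern of current bits with the corresponding entry of $U$ as weight. It keeps the move only if the oldest column agrees with its target, and then drops that column. At $\#_l$ it compares the remaining current bits with their targets. On columns of other sizes it checks that $c$ and $c'$ agree.

The paths of this automaton are the choices of intermediate basis states in the product of the iterations, and their weights are multiplied in execution order. Nonscalar entries occur only on columns of $n_l$, and only if the loop is active.
\end{proof}

Now take a parameterized triple. Its precondition is confined to $[0,0]$, so the two lemmas give a ket automaton for $\st(c')=\sum_c\bra{c'}\sem e\ket c\,q(c)$. They then give one for every term $t$, where an operator $O$ is applied at the last letter.

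Write $Q$ as a conjunction of clauses $\forall c.\ (t_1=0\vee\dots\vee t_m=0)$. A clause is equivalent to $\forall c.\ t_1\otimes\dots\otimes t_m=0$. Take the automaton of this tensor product, with both the quantified and the free strings on its tape. Multiply it by the $0/1$ automaton that recognizes well-formed tapes. We call the result the \emph{clause automaton}; these are the automata used in~\eqref{eq:B}. A clause automaton vanishes on every word that is not a tape. An instance of the triple is invalid exactly when some clause automaton is nonzero on one of its tapes in some model of its hypothesis.

\subsection{A Cutoff Independent of the Width}

Fix a positive integer $m_f$ for each of finitely many procedures. A \emph{point} $Y$ consists of an integer $N\ge1$ and a unitary $Y_f$ on $\CC^{m_f}\otimes\CC^N$ for each $f$. Let $y_f^+$ and $y_f^-$ be $m_f\times m_f$ matrices of distinct noncommuting symbols. A polynomial in these symbols is evaluated at $Y$ by replacing the entries of $y_f^\pm$ with the $N\times N$ blocks of $Y_f^{\pm1}$. Let $\RR$ be the complex algebra of these polynomials modulo those that vanish at every point.

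\begin{lemma}\label{lem:skew}
For every $\rho\ge0$, the algebra $\RR^{\otimes\rho}$ embeds in a skew field.
\end{lemma}
\begin{proof}
Let $X_f$ be an $m_f\times m_f$ matrix of new noncommuting variables, and let $X$ be the set of all these variables. Substituting $\exp(\pm X_f)$ for $y_f^\pm$ defines a homomorphism $\eta$ from the polynomials to the power series algebra $\CC\langle\!\langle X\rangle\!\rangle$.

Fix a polynomial $P$, and let the variables in $X$ range over $N\times N$ matrices. The function $P(\exp(\pm X_f))$ is entire, and its homogeneous Taylor components are the evaluations of those of $\eta(P)$. Unitaries are exactly the exponentials of skew-Hermitian matrices. These matrices are a real form of the complex matrices, so an entire function that vanishes on all tuples of them vanishes identically. Hence $P$ vanishes at all points exactly when every homogeneous component of $\eta(P)$ vanishes on matrices of all sizes.

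This last condition means $\eta(P)=0$. Indeed, a nonzero polynomial of degree $l$ acts nontrivially by left multiplication on the free algebra modulo the words longer than $l$. So $\eta$ embeds $\RR$ in $\CC\langle\!\langle X\rangle\!\rangle$. It follows that $\RR^{\otimes\rho}$ embeds in the algebra of series on the monoid $(X^*)^\rho$.

Let $\mathsf F$ be the free group on $X$. By (F2), $\mathsf F^\rho$ has a two-sided invariant lexicographic order. Define a new such order by first comparing total exponent sums and then breaking ties with the old order. The subset $(X^*)^\rho$ is well-ordered, because its exponent sums are nonnegative and each is attained finitely often. The series on $(X^*)^\rho$ therefore lie in the skew field given by (F2).
\end{proof}

Let $\MM$ be a model with finitely many procedures, and let $C\subseteq\HH$ be a subspace containing the values of the ket variables. A model $\MM'$ \emph{agrees with $\MM$ on $C$} if it gives the real variables the same values and there is an isometry $\iota:C\to\HH'$ such that $\psi^{\MM'}=\iota\psi^{\MM}$ for each ket variable, and
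\[
f^{\MM'}(1\otimes\iota)x=(1\otimes\iota)f^{\MM}x
\quad\text{whenever }x\text{ and }f^{\MM}x\text{ lie in }K_f\otimes C .
\]

\begin{theorem}[Short witnesses]\label{thm:witness}
Let $\MM$ and $C$ be as above, and let $F$ be a ket automaton of rank $\rho$ with $k$ states over any finite alphabet. Suppose that $F(w)\ne0$ in $\MM$ for some word $w$. Then there are a model $\MM'$ that agrees with $\MM$ on $C$ and a word $w'$ such that $F(w')\ne0$ in $\MM'$ and
\[
|w'|<k\,\rho!\,(\dim C+1)^\rho .
\]
\end{theorem}
\begin{proof}
Fix the real variables at their values in $\MM$, so that scalars are complex numbers. Put $C'=C\oplus\CC$ and $d=\dim C'$.

\head{Step 1: A family of models}
For each $f$, let
\[
S_f=\{x\in K_f\otimes C: f^{\MM}x\in K_f\otimes C\},\qquad T_f=f^{\MM}S_f .
\]
Let $f_0$ be the operator on $K_f\otimes C'$ that equals $f^{\MM}$ on $S_f$ and zero on $S_f^\perp$. The complements $S_f^\perp$ and $T_f^\perp$ in $K_f\otimes C'$ have the same dimension $m_f\ge1$. Choose isometries $I_f$ and $O_f$ from $\CC^{m_f}$ onto them.

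For a point $Y$ and a unit vector $\varepsilon\in\CC^N$, define a model $\MM(Y,\varepsilon)$ on $C'\otimes\CC^N$ by $\psi\mapsto\psi^{\MM}\otimes\varepsilon$ and
\begin{equation}\label{eq:family}
f\mapsto f_0\otimes1+(O_f\otimes1)\,Y_f\,(I_f^\dagger\otimes1).
\end{equation}
This operator is unitary, with inverse $f_0^\dagger\otimes1+(I_f\otimes1)Y_f^{-1}(O_f^\dagger\otimes1)$. The model agrees with $\MM$ on $C$ through $\iota(c)=c\otimes\varepsilon$. Conversely, every unitary that equals $f_0\otimes1$ on $S_f\otimes\CC^N$ has the form~\eqref{eq:family}, since it maps $S_f^\perp\otimes\CC^N$ onto $T_f^\perp\otimes\CC^N$.

\head{Step 2: One member of the family contains $\MM$}
Take $N=\dim\HH$ and any unit vector $\varepsilon$. Define an isometry
\[
J:\HH\to C'\otimes\CC^N=(C\otimes\CC^N)\oplus\CC^N
\]
by sending $c\in C$ to $c\otimes\varepsilon$ and the orthogonal complement of $C$ in $\HH$ into the last summand. On $K_f\otimes J\HH$, let $\tilde f$ be the copy of $f^{\MM}$. On $S_f\otimes\varepsilon^\perp$, let $\tilde f$ be $f_0\otimes1$.

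Both $S_f\otimes\varepsilon^\perp$ and its image $T_f\otimes\varepsilon^\perp$ are orthogonal to $K_f\otimes J\HH$. So $\tilde f$ is an isometry on the sum of the two subspaces, and it extends to a unitary. It equals $f_0\otimes1$ on $S_f\otimes\varepsilon$ too, so it has the form~\eqref{eq:family} for some $Y_f$. Since $\tilde f$ maps $K_f\otimes J\HH$ onto itself, $J$ intertwines the blocks of both signs. The value of $F(w)$ in this $\MM(Y,\varepsilon)$ is therefore $J^{\otimes\rho}$ applied to its value in $\MM$, and is nonzero.

\head{Step 3: Formal values}
Let $V=C'\otimes\RR\cong\RR^d$. Interpret $\psi$ as $\psi^{\MM}\otimes1$, and interpret $f$ and $f^{-1}$ as the matrices
\[
f_0+O_f\,y_f^+I_f^\dagger\qquad\text{and}\qquad f_0^\dagger+I_f\,y_f^-O_f^\dagger
\]
over $\RR$. Their blocks are $d\times d$ matrices, which act on $V$ by left multiplication. Let permutations act on $V^{\otimes\rho}$ by permuting the factors. Each word $u$ now has a formal value $\widehat F(u)\in V^{\otimes\rho}$.

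The linear map $\mathrm{ev}_{Y,\varepsilon}:c\otimes P\mapsto c\otimes P(Y)\varepsilon$ intertwines these blocks with those of $\MM(Y,\varepsilon)$. So $\mathrm{ev}_{Y,\varepsilon}^{\otimes\rho}\widehat F(u)$ is the value of $F(u)$ in that model. By Step~2, $\widehat F(w)\ne0$.

Conversely, suppose $\widehat F(u)\ne0$. It lies in $U^{\otimes\rho}$ for some finite-dimensional complex subspace $U\subseteq V$. By the definition of $\RR$, the maps $\mathrm{ev}_{Y,\varepsilon}$ have no common kernel. Hence finitely many of them, say $l\ge1$, have no common kernel on $U$. Take the direct sum of their points, and the direct sum of their unit vectors divided by $\sqrt l$. The resulting evaluation is injective on $U$, so its tensor power is injective on $U^{\otimes\rho}$. Thus $F(u)\ne0$ in some $\MM(Y,\varepsilon)$.

It remains to find a short word with nonzero formal value.

\head{Step 4: Counting dimensions}
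Identify $V^{\otimes\rho}$ with $(\RR^{\otimes\rho})^{d^\rho}$. A block on any factor acts by left multiplication with a matrix over $\RR^{\otimes\rho}$. A permutation need not, so we keep all permuted copies of a vector: let $\Lambda\xi=(\pi\xi)_\pi$, where $\pi$ ranges over the $\rho!$ permutations.

If $A^{(i)}$ is a block on factor $i$, then $\pi A^{(i)}\xi=A^{(\pi(i))}\pi\xi$. If $\tau$ is a permutation, then $\Lambda\tau\xi$ rearranges the components of $\Lambda\xi$. Taking sums and products, every $A\in\Ops_\rho$ has a matrix $\widetilde A$ over $\RR^{\otimes\rho}$ with $\Lambda A\xi=\widetilde A\Lambda\xi$.

Put $b=k\rho!\,d^\rho$, and embed $\RR^{\otimes\rho}$ in a skew field $D$ by Lemma~\ref{lem:skew}. For $u=a_1\cdots a_l$, let $x(u)\in D^b$ be obtained by applying $\Lambda$ to each entry of $M_{a_l}\cdots M_{a_1}\beta$. There are matrices $\widetilde M_a$ and $\widetilde\alpha$ over $D$ such that
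\[
x(ua)=\widetilde M_a\,x(u),\qquad\widehat F(u)=\widetilde\alpha\,x(u).
\]
Let $E_l$ be the right $D$-span of the vectors $x(u)$ with $|u|\le l$. Left multiplication by a matrix is right $D$-linear, so $E_{l+1}=E_0+\sum_a\widetilde M_aE_l$. The chain $E_0\subseteq E_1\subseteq\cdots$ is therefore constant from its first repetition on. As $E_0\ne0$ and all dimensions are at most $b$, the space $E_{b-1}$ contains $x(w)$. Since $\widetilde\alpha\,x(w)\ne0$, some word $w'$ with $|w'|<b$ has $\widehat F(w')\ne0$.
\end{proof}

For $\rho=1$ the bound is asymptotically tight. Take $C=\HH$ with orthonormal basis $\psi_0,\dots,\psi_{L-1}$. Let $f$ permute this basis cyclically, and let $g$ negate $\psi_{L-1}$ and fix the other basis vectors. An automaton with $k+1$ states can start from $\psi_0$, apply $f$ on every $k$-th letter $a$, and apply $g-1$ on a final letter $\#$. In every model that agrees with this one on $C$, its shortest nonzero word has length $k(L-1)+1$. The bound of the theorem is $(k+1)(L+1)$.

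\subsection{Soundness and Completeness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove that \textsc{P-Cut} is sound. Suppose that a parameterized triple is invalid. Then some clause automaton $F$ is nonzero on a tape $w$ in a model $\MM$ of the corresponding instance of $\Gamma$. Let $C$ be the span of the values of the terms in $W$, so that $\dim C\le|W|$.

Regard the positions of $w$ as distinct letters, each with its own bits and its own entries $\theta[j]$ and $f[j]$. Theorem~\ref{thm:witness} gives a model $\MM'$ that agrees with $\MM$ on $C$, and a word $w'$ in these letters with $|w'|<B$ and $F(w')\ne0$ in $\MM'$. A clause automaton vanishes on malformed words, so $w'$ is a tape. It determines sizes with $n_1+\dots+n_p<B$ and values of the strings. Interpret each entry of the new parameter arrays as $\MM'$ interprets the entry in the corresponding letter of $w'$, and interpret everything else as in $\MM'$. We claim that the resulting model satisfies the new instance of $\Gamma$.

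Every $v\in W$ has value $\iota v^{\MM}$, by induction on $v$. For a term $f^\pm_{ab}v\in W$, both $\ket b\,v^{\MM}$ and its image under $(f^{\MM})^{\pm1}$ lie in $K_f\otimes C$, by the closure condition on $W$. Agreement on $C$, applied to the first of these vectors for the sign $+$ and to the second for the sign $-$, gives the induction step. So all inner products in $\Gamma_0$ are unchanged, and $\Gamma_0$ holds.

Each new column is a copy of an old column with the same tag, so it satisfies the polynomial conditions in $\Delta_i$. The two states in a specification of $\Delta_i$ are block-free and hence lie in $K_f\otimes C$. Agreement on $C$ preserves that specification too, which proves the claim. One of the premises of \textsc{P-Cut} is therefore invalid. With Lemma~\ref{lem:ground}, this proves soundness.

Valid ground triples are derivable by Lemma~\ref{lem:ground}. If a parameterized triple is valid, all its instances are valid and hence derivable, and \textsc{P-Cut} derives the triple. To decide validity, compute $B$ and apply Lemma~\ref{lem:ground} to the finitely many premises.
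\end{proof}

\subsection{The Limits of Completeness}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
Let $G=\langle g_1,\dots,g_l\mid R_1,\dots,R_m\rangle$. By (F3) and the regular representation, $G$ has a nontrivial finite-dimensional unitary representation exactly when it has a nontrivial finite quotient. The presentations with such a quotient are recursively enumerable, so by (F4) those without one are not. We use procedures with no ordinary arguments.

(a) Take the hypotheses $\forall\psi.\ R_i(f_1,\dots,f_l)\psi=\psi$. Their models are the unitary representations of $G$. So the $l$ triples $\tr\chi{f_a(h)}\chi$ are all valid exactly when every such representation is trivial.

(b) Let $\Phi$ range over $\HH\otimes\HH$. Take the hypotheses
\[
(f_a\otimes f'_a)\Phi=\Phi\quad(a\le l),\qquad(R_i(f_1,\dots,f_l)\otimes1)\Phi=\Phi\quad(i\le m),
\]
and the triples $\tr\Phi{f_a(h_1)}\Phi$. Let $U$ be the least subspace with $\Phi\in U\otimes\HH$. The first equations give $f_aU=U$, and the second say that each relator fixes $U$ pointwise. So the $f_a$ represent $G$ on $U$, and the triples hold if this representation is trivial. Conversely, a nontrivial unitary representation refutes one of the triples: use it for the $f_a$, let $f'_a$ be the entrywise conjugate of $f_a$, and let $\Phi=\sum_i\ket i\ket i$.

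(c) Take an instance of Post's correspondence problem over the digits $1,2$, and repeat tiles until there are $2^l$ of them. Then $l$ strings of length $n$ encode a nonempty sequence of tiles. Appending a word $u$ changes a base-three value $x$ to $3^{|u|}x+\mathrm{val}(u)$. So a scalar automaton $t$ computes the difference between the values of the upper and lower concatenations. The postcondition $\forall c.\ t(c)\ne0$ for \kw{skip}, with trivial hypothesis, is valid exactly when the instance has no solution. By (F4), these instances are not recursively enumerable.
\end{proof}

\section{Case Studies}\label{sec:cases}

Each triple below is admissible and valid, and is therefore derivable without a user-supplied invariant.

\subsection{GHZ and Controlled GHZ}

The GHZ program of~\cite{qafny} is
\[
y[0]\leftarrow\kw{H};\ \kw{for}\ j\in[1,n)\ \kw{\&\&}\ y[j-1]\ \{y[j]\leftarrow y[j]+1\}.
\]
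It is single-pass with $r=1$. One parameterized triple states that it takes $\ket{0^n}$ to $(\ket{0^n}+\ket{1^n})/\sqrt2$ for every $n$.

A client can instead treat $y$ as opaque and assume $\tr{\psi_0}{\kw{ghz}}{(\psi_0+\psi_1)/\sqrt2}$. A ground triple then states that $x[0]\leftarrow\kw{H};\ \kw{if}\,(x[0])\ \kw{ghz}(y)$ takes $\ket0\psi_0$ to $\ket0\psi_0/\sqrt2+\ket1(\psi_0+\psi_1)/2$, for every implementation at every width.

\subsection{Amplitude Amplification}

Let $\psi$ and $\chi$ name the good and bad states in amplitude amplification~\cite{bhmt}. Assume $a^2+b^2=1$ and
\[
f\psi=-\psi,\quad f\chi=\chi,\quad g(b\psi+a\chi)=b\psi+a\chi,\quad g(a\psi-b\chi)=-(a\psi-b\chi).
\]
With $\zeta=a+ib$, the triple is
\[
\tr{b\psi+a\chi}{\kw{for}\ j\in[0,n)\ \{f(h);g(h)\}}{\operatorname{Im}(\zeta^{2n+1})\psi+\operatorname{Re}(\zeta^{2n+1})\chi}.
\]
The postcondition is a two-state automaton with column matrix $\operatorname{diag}(\zeta^2,\overline\zeta^{\,2})$. The triple is valid because the two reflections compose to a rotation by twice the argument of $\zeta$. It covers all widths, all initial angles and all iteration counts $n\ge1$.

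\subsection{The Loop of Order Finding}

Assume $|\omega[j]|=1$ and $\tr\psi{f[j]}{\omega[j]\psi}$ for all $j<n$. The program
\[
x\leftarrow\kw{H};\ \kw{for}\ j\in[0,n)\ \kw{\&\&}\ x[j]\ \{f[j](h)\}
\]
takes $\ket{0^n}\psi$ to $\bigl(\bigotimes_{j<n}(\ket0+\omega[j]\ket1)/\sqrt2\bigr)\otimes\psi$, which is a one-state automaton. If $f[j]$ multiplies by $a^{2^j}$ modulo $N$ and $\psi$ is an eigenvector of multiplication by $a$, this is the loop of Shor's algorithm. The subsequent Fourier transform on the long array $x$ is outside our class.

\section{Related Work}

\head{Quantum Proof Systems}
Our language and the structural rules come from Qafny~\cite{qafny}. Li, Tagba and Potanin~\cite{connecting} relate Qafny derivations to classical Hoare triples, leaving the classical obligations to a verifier. The logics of~\cite{ying,fengying,su} include while-loops, which we do not treat, and are complete relative to entailment. RapunSL~\cite{rapunsl} has sound rules for framing, superposition and mixing. Our outcome records are a form of deferred measurement and resemble its unnormalized tagged mixtures. Xu, Barthe and Zhou~\cite{dirac} already decide the first-order theory of Dirac notation at fixed dimensions by reduction to RCF, so the ground case without procedures is not new in method.

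\head{Parameterized Verification}
Abdulla et al.~\cite{abdulla} verify circuit families with weighted tree automata and transducers. Chuklanov~\cite{chuklanov} compiles ladder programs to scalar weighted automata and decides several equivalences for all sizes. Our loop automaton is an operator-valued version of that kind of construction. Without opaque arrays, our cutoff reduces to Sch\"utzenberger's classical bound~\cite{schutz}, which Chuklanov also uses. Neither work treats unknown procedures of unknown width. Ross and Wesley~\cite{rw} prove cutoffs for rotation angles in circuits of a fixed size.

\head{Noncommutative Algebra}
Counting dimensions over a Malcev--Neumann field is the idea of Harju and Karhum\"aki~\cite{hk}, and Worrell~\cite{worrell} revisited their theorem by evaluating on matrices. The exponential substitution in Lemma~\ref{lem:skew} is a variant of the Magnus embedding, and matrices with free entries are a standard device of Bergman~\cite{bergman}. Helton, McCullough and Putinar~\cite{hmp} and Pironio, Navascu\'es and Ac\'in~\cite{pna} build operators from positive moment data. Solovay, Arthan and Harrison~\cite{sah} decide the theory of real inner product spaces. What Theorem~\ref{thm:witness} adds is the family~\eqref{eq:family}, which makes the dimension count compatible with arbitrary conditions on finitely many vectors. Encoding group relations in an entangled state, as in Theorem~\ref{thm:limits}(b), is familiar from nonlocal games~\cite{slofstra}.

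\section{Conclusion and Future Work}

For admissible triples, the relative completeness of Qafny can be strengthened to absolute completeness and decidability, uniformly in the implementations of the procedures, the width of their registers and the symbolic sizes. Our proof does not cover several active loops over one size variable, or inner products of opaque states in parameterized postconditions. The automata that we construct can be exponentially large in the program, so an implementation would need to minimize them. Mechanizing the proof and connecting it to the Dafny back end are also left for future work.

\end{document}
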